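# On Endless Postponement in Control Problems with Active Infinite Horizon

Claude

*Autonomous unpublished manuscript*

MSC 49K15, 91B62

**Abstract:** An active infinite horizon rewards an action taken when the process stops, so a consumer may postpone all consumption forever. The article determines when this is weakly overtaking optimal. For a scalar problem whose terminal utility is concave and whose running utility has elasticity uniformly below one, the answer is the divergence of a series of Wiener type. For the consumer's problem with constant relative risk aversion $\theta>0$ and a continuous borrowing limit bounded away from zero, all candidates for optimality are listed and each receives a necessary and sufficient test. Only the test for the largest candidate may require further regularity of the limit. In particular, if the limit grows linearly, a patient consumer has an optimal plan exactly when $\theta\le 1/2$.

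**Keywords:** active infinite horizon, weakly overtaking optimality, abnormal extremal, borrowing constraint, Wiener test

## 1. Introduction

A consumer who gains from every delay usually has no optimal plan, because the limit of the delayed plans is never to consume [6]. Khlopin and Belyakov [9] added a terminal action to the payoff, partly to make such behavior a legitimate solution. Their theorems are necessary conditions. For a linear borrowing limit and a patient consumer with risk aversion $\theta<1$, they leave a single candidate arc, along which nothing is consumed. We ask when such endless postponement is in fact optimal.

The usual tools do not decide this, since the candidate is an abnormal extremal. Sufficient conditions of Arrow–Mangasarian type [3; 14] need a normal multiplier, those of [1] are inequalities to be verified for every admissible control, and the transversality conditions of [8] are necessary conditions. Closest in form to our results are Cass's series test and its extensions [2; 5; 12], which concern the efficiency of growth paths under curvature bounds.

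In Section 3 we prove an exact test for postponement under an elasticity bound, without concavity of the running utility. In Section 4 we apply it to all extremals of the consumer's problem of [9] with a general borrowing limit. This includes, for regular limits, the endless postponement of debt repayment. It turns out that the candidate of [9] is not optimal if the limit grows and $1/2<\theta<1$.

## 2. The general statement

Consider the problem

$$\text{maximize } J(T)\triangleq g(w)+\int_0^T L(t,u(t))\,dt+G(T,v(T))\ \text{ as } T\uparrow\infty \tag{2.1}$$

$$\text{s.t. } \dot x(t)=u(t)\ge0 \text{ a.e.},\quad x(0)=w\ge 0,\quad 0\le v(T)\le y(T)-x(T)\quad\forall T\ge0. \tag{2.2}$$

Here $x$ is the accumulated spending, $v$ is the terminal action, and $y$ is the borrowing limit. We assume that:

(H1) $y$ is continuous and $\inf y>0$; $g$ is real-valued and $g(0)=0$; $G:\mathbb R_+^2\to\mathbb R$ is continuous, and is concave and non-decreasing in $v$;

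(H2) $L:\mathbb R_+^2\to\mathbb R_+$ is continuous and non-decreasing in $u$, $L(t,0)=0$, $L\not\equiv0$, and for some $\alpha\in(0;1)$
$$L(t,\lambda u)\ge\lambda^\alpha L(t,u)\qquad\forall\lambda\in[0;1],\ t,u\ge 0.$$

The last inequality is a global form of the elasticity condition of [10].

A process is admissible if $x$ is locally absolutely continuous, (2.2) holds, and the first two terms of (2.1) are finite. It *overtakes* a process with payoff $\hat J$ if $J(T)>\hat J(T)+\varepsilon$ for some $\varepsilon>0$ and all large $T$. As in [4; 9], an admissible process is *weakly overtaking optimal* (briefly, optimal) if no admissible process overtakes it.

Raising $v$ to $y-x$ never lowers the payoff. So we always take $v=y-x$ and identify a process with its arc $x$. The arc $x\equiv0$ is called *idle*.

Below, $K$ and $\mu$ are positive constants that may change from line to line, and $\asymp$ means equality up to such factors. A series with terms in $[0;\infty]$ is said to converge if one of its tails is finite.

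## 3. Necessary and sufficient conditions

Having spent $b\in[0;y(T)]$, the consumer loses the terminal utility
$$C(T,b)\triangleq G(T,y(T))-G(T,y(T)-b).$$
This function is convex and non-decreasing in $b$, and $C(T,0)=0$. For $\delta\in(0;\inf y)$ and $k=0,1,\dots$ define
$$t_k(\delta)\triangleq\inf\{T\ge 0\mid C(T,\delta)\ge2^k\},$$
$$P_k(\delta)\triangleq\inf\Big\{\int_0^{t_k(\delta)}u\,dt\ \Big|\ u\ge0,\ \int_0^{t_k(\delta)}L(t,u)\,dt\ge2^k\Big\},$$
with $P_k(\delta)\triangleq0$ if $t_k(\delta)=\infty$. Thus $P_k(\delta)$ is the price of earning the utility $2^k$ before the loss caused by spending $\delta$ reaches $2^k$.

**Theorem 1.** *Under* (H1) *and* (H2)*, the following are equivalent:*

(i) *the idle arc is not optimal;*

(ii) *there exist $\delta\in(0;\inf y)$, a constant $K$, and a function $u\ge0$ summable on $\mathbb R_+$ such that*
$$1+C(T,\delta)\le K\int_0^TL(t,u(t))\,dt\quad\text{for all large }T;$$

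(iii) *the series $\sum_kP_k(\delta)$ converges for some $\delta\in(0;\inf y)$.*

**Remark 1.** One cannot allow $\alpha=1$. For $g=0$, $L=e^tu$, $G=e^Tv/2$, $y=e^{2t}$, we have $P_k(\delta)=\delta/2$, although the arc $e^{2t}-1$ overtakes the idle one.

The dyadic form of (iii) is modeled on Wiener's test [15]. The slicing by levels in the proof is akin to Maz'ya's truncation method [11].

*Proof.* (i)⇒(iii). Let $x$, with controls $w$ and $u$, overtake the idle arc. Put $F(T)\triangleq g(w)+\int_0^TL(t,u)\,dt$. Since $x\not\equiv0$, there are $\delta\in(0;\inf y)$ and $T_0$ such that
$$x(T)\ge\delta,\qquad F(T)\ge C(T,x(T))\ge C(T,\delta)\,x(T)/\delta\qquad\forall T\ge T_0. \tag{3.1}$$
If $C(\cdot,\delta)$ is bounded, then $P_k(\delta)=0$ for large $k$ and we are done. Otherwise the times $t_k=t_k(\delta)$ are finite and tend to infinity. Fix $N$ with $t_N\ge T_0$ and $2^N>F(0)$.

For $k\ge N$ put $z_k\triangleq2^kx(t_k)/\delta$. Then $z_{k+1}\ge2z_k$, and $F(t_k)\ge z_k$ by (3.1). Let $s_k\le t_k$ be the first time at which $F=z_k$; these times increase with $k$. For $k>N$ consider the control
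$$\lambda_k\,u\,\mathbf 1_{[s_{k-1};s_k]},\qquad\lambda_k\triangleq(\delta/x(t_k))^{1/\alpha}\le1.$$
By (H2), it earns at least $\lambda_k^\alpha(z_k-z_{k-1})\ge2^{k-1}$ by the time $t_k$. The convexity of $C$ gives $t_{k-1}(\delta/2)\ge t_k$. Hence
$$P_{k-1}(\delta/2)\le\lambda_k\big(x(s_k)-x(s_{k-1})\big)\le\int_{x(s_{k-1})}^{x(s_k)}\min\big(1,(\delta/b)^{1/\alpha}\big)\,db,$$
where we used $x(s_k)\le x(t_k)$. The sum over $k>N$ does not exceed $\delta/(1-\alpha)$.

(iii)⇒(ii). If $C(\cdot,\delta)$ is bounded, any summable $u$ that earns positive utility will do. Otherwise, for all large $k$ choose $u_k\geq 0$ that earns $2^k$ by the time $t_k(\delta)$ and has $\int_0^\infty u_k\,dt\le P_k(\delta)+2^{-k}$. The sum $u$ of these controls is summable. For large $k$ and $t_k(\delta)\le T<t_{k+1}(\delta)$ we get
$$\int_0^TL(t,u)\,dt\ge2^k\ge\big(1+C(T,\delta)\big)/3.$$

(ii)⇒(i). Put $b\triangleq\int_0^\infty u\,dt$. For small $\lambda>0$ we have $\lambda b\le\delta$, so the controls $w=0$ and $\lambda u$ are admissible. For large $T$ their payoff exceeds that of the idle arc by at least
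$$\lambda^\alpha\int_0^TL(t,u)\,dt-\frac{\lambda b}{\delta}\,C(T,\delta)\ge\Big(\frac{\lambda^\alpha}K-\frac{\lambda b}\delta\Big)\big(1+C(T,\delta)\big).$$
The first factor is positive for small $\lambda$. $\square$

For constant rates of interest and discount, the series reduces to one explicit integral.

**Corollary 1.** *Let $U$ be continuous and concave on $\mathbb R_+$, and positive and continuously differentiable on $(0;\infty)$, with $U(0)=0$ and*
$$0<\alpha_0\le cU'(c)/U(c)\le\alpha<1\qquad\forall c>0.$$
*Let $g=U$ and $L(t,u)=G(t,u)=e^{-\varrho t}U(e^{rt}u)$, where $r\ge0$ and $\varrho<\alpha_0r$. Let $y$ be positive, continuous, and non-decreasing. Then the idle arc is optimal iff*
$$\int_0^\infty e^{-rt}\,U^{-1}\Big(e^{rt}\,U'\big(e^{rt}y(t)\big)\Big)\,dt=\infty. \tag{3.2}$$

*Proof.* The elasticity bounds give $\lambda^\alpha U(c)\le U(\lambda c)\le\lambda^{\alpha_0}U(c)$ for $\lambda\le1$, and also $U'(c/2)\le KU'(c)$. So (H2) holds, $U$ is a bijection of $\mathbb R_+$, and
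$$C(T,\delta)\asymp\delta\pi(T)\quad\text{for }\delta\le y(0)/2,\qquad\pi(T)\triangleq e^{(r-\varrho)T}U'(e^{rT}y(T)).$$
The integrand $u_*$ of (3.2) satisfies $L(t,u_*(t))=\pi(t)$. Since $e^{(\varrho-r)t}\pi(t)$ is non-increasing, $\pi(T)\le K\int_{T-1}^T\pi\,dt$. Hence, if $u_*$ is summable, it satisfies (ii).

Conversely, let $u$ satisfy (ii); we may assume $\delta\le y(0)/2$. Put $\sigma\triangleq\alpha_0r-\varrho$ and $\bar u(T)\triangleq\sigma\int_0^Te^{-\sigma(T-t)}u(t)\,dt$. The function $\bar u$ is summable. For $t\le T$ we have $L(t,\cdot)\le e^{-\sigma(T-t)}L(T,\cdot)$. By Jensen's inequality, for large $T$,
$$\mu L(T,u_*(T))\le\int_0^Te^{-\sigma(T-t)}L(T,u(t))\,dt\le L(T,\bar u(T))/\sigma.$$
Therefore $\lambda u_*(T)\le\bar u(T)$ with $\lambda^{\alpha_0}=\min(1,\mu\sigma)$, and $u_*$ is summable. $\square$

## 4. Example

Consider the consumer's problem of [9], written in discounted controls:
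$$\text{maximize } h(w)+\int_0^Te^{-\varrho t}h\big(e^{rt}u(t)\big)\,dt+e^{-\varrho T}h\big(e^{rT}v(T)\big)\ \text{ as }T\uparrow\infty\quad\text{s.t. (2.2)},$$
where

- the interest rate $r$ and the discount rate $\varrho$ are real numbers;
- $h(c)=c^{1-\theta}/(1-\theta)$ with $\theta>0$, $h=\ln$ if $\theta=1$, and $h(0)=-\infty$ if $\theta\ge1$;
- $y$ is any continuous function with $\inf y>0$.

For $\theta\ge1$ the terminal term may equal $-\infty$; the definitions of Section 2 still apply. Put
$$\kappa\triangleq\frac{(1-\theta)r-\varrho}{\theta},\qquad a\triangleq e^{\kappa t},\qquad s\triangleq1+\int_0^te^{\kappa\tau}d\tau,\qquad\nu\triangleq\frac\theta{1-\theta}\ \ (\theta<1).$$
We call the consumer *patient* if $\kappa>0$.

We use $s$ as a new time and denote $d/ds$ by a prime. It runs over $[1;M)$, where $M=\infty$ if $\kappa\ge0$ and $M=1+1/|\kappa|$ otherwise. Note that $a=1+\kappa(s-1)$. Extend each arc to $[0;1]$ by $x(s)=ws$. Up to a term independent of the arc, the payoff becomes
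$$J(S)=\int_0^Sh(x')\,ds+a(S)\,h\Big(\frac{y(S)-x(S)}{a(S)}\Big). \tag{4.1}$$

Let $\bar x$ be the greatest convex function on $[0;M)$ with $\bar x(0)=0$ and $\bar x\le y$ on $[1;M)$. Define
$$\bar c\triangleq\sup\bar x'\in[0;\infty],\qquad x_c(S)\triangleq\int_0^S\min(\bar x',c)\,ds\quad(0\le c\le\bar c).$$
If $\kappa\ge0$, comparison with affine minorants shows that $\bar c=\liminf_{s\to\infty} y/s$.

Fix $c\in(0;\bar c]$ and let $\gamma$ be the right derivative of $x_c$. Put
$$f\triangleq y-x_c-a\gamma,\qquad D_\gamma(z)\triangleq h(\gamma)+h'(\gamma)z-h(\gamma+z),\qquad R\triangleq aD_\gamma(f/a)\in[0;\infty].$$
Here $f=v-u$, and $R$ is the amount by which the terminal action fails to maximize the Hamiltonian at the current shadow price $h'(\gamma)$. Let $R_n$ and $y_n$ be the infima of $R$ and $y$ over $t\in[n;n+1]$.

**Theorem 2.** *Every optimal arc is one of the arcs $x_c$, $0\le c\le\bar c$. Further:*

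$\underline{c=0}$: *the idle arc $x_0$ is optimal iff $\theta<1$, $\kappa>0$, and $\sum y_n^{-\nu}$ diverges.*

$\underline{0<c<\infty,\ \kappa\le0}$: *$x_c$ is optimal iff $\liminf R_n=0$.*

$\underline{0<c<\infty,\ \kappa>0}$: *if $x_c$ touches $y$ at arbitrarily large times (which requires $c=\bar c$), assume that $y$ is Lipschitz in $s$. Then $x_c$ is optimal iff $\sum R_n^{-1}$ diverges.*

$\underline{c=\infty}$: *assume that $y$ is convex in $s$ near $M$. Then $x_\infty=y$ near $M$, and $x_\infty$ is optimal iff $\theta<1$, $\kappa<0$, and $\sum R_n^{-\nu}$ diverges.*

**Remark 2.** The two regularity assumptions mean that $e^{-\kappa t}\dot y$ is, respectively, bounded or eventually non-decreasing. In the last case the consumer stays at the borrowing limit and never repays.

For $\kappa>0$, let $I_n$ be the interval of $s$ corresponding to $t\in[n;n+1]$. On it, $a\asymp s\asymp|I_n|\asymp e^{\kappa n}$. We apply Theorem 1 through the following lemma.

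**Lemma 1.** *Let $\kappa>0$, $\beta>1$, and let $\pi\ge0$ be continuous on $[s_0;\infty)$, $s_0\ge1$. The following are equivalent:*

(a) *$\sum_n\max_{I_n}\pi^\beta a^{1-\beta}$ converges;*

(b) *$\pi(S)\le\int_{s_0}^S\phi\,ds$ for all large $S$ and some bounded $\phi\ge0$ in $\mathcal L^\beta$;*

(c) *$\pi(S)X(S)\le K\big(1+\int_{s_0}^S(X')^{1/\beta}ds\big)$ for all large $S$ and some positive, non-decreasing, locally absolutely continuous $X$.*

*Proof.* For (a)⇒(b), take $\phi=\max_{I_n}\pi/|I_{n-1}|$ on $I_{n-1}$. For (b)⇒(c), take $X=1+\int_{s_0}^S\phi^\beta ds$.

Assume (c). Consider problem (2.1)–(2.2) on $[s_0;\infty)$ with
$$y=X,\qquad G=\pi v,\qquad L=Ku^{1/\beta},\qquad g=(K+2)w/X(s_0).$$
In it, $X$ overtakes the idle arc. By Theorem 1(ii), $\pi(S)\le\Phi(S)\triangleq\int_{s_0}^S\phi\,ds$ for large $S$ and some $\phi\ge0$ in $\mathcal L^\beta$. Hardy's inequality [7, Theorem 327] gives
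$$\int_{s_0}^\infty(\Phi/s)^\beta ds\le\Big(\frac\beta{\beta-1}\Big)^\beta\int_{s_0}^\infty\phi^\beta ds.$$
As $\Phi$ is non-decreasing, the $n$th term in (a) is at most $K\int_{I_{n+1}}(\Phi/s)^\beta ds$ for large $n$. $\square$

*Proof of Theorem 2.* We first find the candidates by the classical convex minorant argument of production smoothing [13].

Let $\hat x$ be optimal. No admissible change of $\hat x$ on a compact interval, with the ends fixed, can increase the integral in (4.1). Indeed, suppose one does, and multiply the slope of the changed arc by a number slightly below $1$ on a long initial interval. This keeps a part of the gain and makes the terminal term finite and no smaller. The resulting arc overtakes $\hat x$.

Replacing $\hat x$ on $[0;S]$, $S\ge1$, by its greatest convex minorant is an admissible change. So $\hat x$ is convex by Jensen's inequality. Near a point $s\ge1$ with $\hat x(s)<y(s)$, we may replace $\hat x$ by a short chord (for $s=1$, by a chord from the origin). So $\hat x$ is locally affine outside its contact set $Z\triangleq\{s\ge1\mid\hat x(s)=y(s)\}$.

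By convexity $\hat x\le\bar x$, with equality on $Z\cup\{0\}$. On a gap between two points of this set, $\hat x$ is a chord of $\bar x$, so equality holds up to $s^*\triangleq\sup(Z\cup\{0\})$. If $s^*=M$, then $\hat x=x_{\bar c}$. Otherwise $\hat x$ continues with a constant slope $c$ such that $\bar x'\le c$ before $s^*$ and $\bar x'\ge c$ after it. Then $\hat x=x_c$.

Conversely, by maximality $\bar x$ is locally affine outside its contact set, and hence so is every $x_c$. If $c<\bar c$, then $x_c<\bar x\le y$ near $M$.

**The case 1: $c=0$.**

The idle arc is admissible only if $\theta<1$. Then (H1) and (H2) hold, and $C(\cdot,\delta)\asymp\delta\pi$ for small $\delta$, where $\pi\triangleq(a/y)^\theta$. If $\kappa\le0$, then $\pi$ is bounded, and the idle arc is not optimal by Theorem 1.

Let $\kappa>0$ and $\beta\triangleq1/(1-\theta)$. Apply Theorem 1 in the time $s$. Its condition (ii) follows from (b) with $u=\phi^\beta$, and implies (c) with $X=1+\int u\,ds$. So it is equivalent to (a). It remains to note that $\pi^\beta a^{1-\beta}=y^{-\nu}$.

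**A formula for the remaining cases.**

From now on $\hat x=x_c$ with $c>0$, and $Z$ is its contact set. Since $\bar c>0$, we have $\inf y/s>0$, so $\gamma\ge\gamma_0\triangleq\gamma(0)>0$. The price $p\triangleq h'(\gamma)$ is right-continuous and non-increasing, and the measure $dp$ is carried by $Z$.

For an admissible arc $\hat x+\xi$ put
$$E(S)\triangleq\int_0^SD_\gamma(\xi')\,ds+\int_{(0;S]}\xi\,dp.$$
Since $\xi\le0$ on $Z$, the function $E$ is nonnegative and non-decreasing. Integration by parts gives
$$\int_0^S\big[h(\gamma+\xi')-h(\gamma)\big]ds=p(S)\xi(S)-E(S). \tag{4.2}$$
The terminal term of (4.1) equals $ah(\gamma)+p(f-\xi)-aD_\gamma((f-\xi)/a)$. Therefore $\hat x+\xi$ overtakes $\hat x$ iff, for some $\varepsilon>0$,
$$\varepsilon+E+aD_\gamma\big((f-\xi)/a\big)<R\quad\text{near }M. \tag{4.3}$$

For $s_0\in[1;M)$, let $\varphi$ denote a function that vanishes on $[0;s_0]$, rises linearly to $1$ at some point before $M$, and then stays equal to $1$.

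**The case 2: $0<c<\infty$.**

If $\liminf R_n=0$, then (4.3) is impossible. So $\hat x$ is optimal, and $\sum R_n^{-1}$ diverges. Assume from now on that $R\ge\mu$ near $M$.

Then $f\ne0$ near $M$. The function $f$ is continuous outside $Z$ and negative in a neighborhood of $Z$. Hence it has a constant sign $\varsigma$ near $M$.

Since $h''$ is continuous and negative and $D_\gamma$ is convex, we have, uniformly in $\gamma\in[\gamma_0;c]$,
$$\begin{aligned}&D_\gamma(z)\asymp z^2,&&|D_\gamma'(z)|\asymp|z|&&\text{if }|z|\le\gamma_0/2,\\&D_\gamma(z)\ge\mu|z|,&&|D'_\gamma(z)|\ge\mu&&\text{if }|z|>\gamma_0/2,\ z\ge-\gamma.\end{aligned} \tag{4.4}$$
Put $\pi\triangleq\max\big(1,1/|D'_\gamma(f/a)|\big)$. This function is continuous near $M$, because $|D'_\gamma(f/a)|$ tends to infinity at the points of $Z$. By (4.4),
$$\pi\asymp\max(1,a/|f|),\qquad\pi^2\asymp\max(1,a/R). \tag{4.5}$$
In particular, for $\kappa>0$, the series $\sum R_n^{-1}$ converges iff $\pi$ satisfies (a) with $\beta=2$.

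*Suppose that $\kappa>0$ and $\hat x+\xi$ overtakes $\hat x$.* Put $X\triangleq\varepsilon+\int_0^SD_\gamma(\xi')\,ds$. Outside $Z$, convexity and (4.3) give $X\le|D'_\gamma(f/a)|\,|\xi|$ for large $S$. On $Z$ we have $\pi=1$. By (4.4), $|\xi'|\le K(\sqrt{X'}+X')$. Hence, for large $S$,
$$\pi X\le X+|\xi|\le KX+K\int_0^S\sqrt{X'}\,ds.$$
So $\max(\pi-K,0)$ satisfies (c), and therefore (a), with $\beta=2$. Constants satisfy (a) too. Thus $\pi$ satisfies (a), and $\sum R_n^{-1}$ converges.

*Conversely, suppose that $\kappa\le0$ or that $\sum R_n^{-1}$ converges.* We construct an overtaking arc. For $d>0$ put
$$\Gamma(d)\triangleq R-aD_\gamma\big((f-\varsigma d)/a\big).$$
By convexity, (4.4), and (4.5),
$$\Gamma(d)\ge d\,\big|D'_\gamma\big(f/(2a)\big)\big|\ge\mu d/\pi\qquad\text{if }d\le|f|/2. \tag{4.6}$$

We claim that there is $\mu_1>0$ such that, for every $s_0$ close to $M$, some Lipschitz function $\psi\ge0$ has the following properties:

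- $\psi=0$ on $[0;s_0]$, $\psi\le1$ on $Z$, and $\psi'\in\mathcal L^2$;
- for every small $\lambda>0$, the arc $\hat x+\varsigma\lambda\psi$ is admissible and $\Gamma(\lambda\psi)\ge\mu_1\lambda$ near $M$.

The claim suffices. Indeed, for $\xi=\varsigma\lambda\psi$ and small $\lambda$,
$$E\le K\lambda^2\|\psi'\|_2^2+\lambda\big(p(s_0)-p(M-)\big).$$
Choose $s_0$ with $p(s_0)-p(M-)<\mu_1/2$, and then choose $\lambda$ small. This gives (4.3).

For small $\lambda$ the slope of the new arc is at least $\gamma_0/2$. So the arc is admissible if $\varsigma=-1$, or if $\lambda\psi\le|f|$ on $[s_0;M)$.

**The case 2a):** $\pi$ is bounded and $|f|\ge\mu$ near $M$. By (4.6), the claim holds with $\psi=\varphi$, and no regularity of $y$ is used. By (4.5), this covers $\kappa=0$. It also covers $\kappa<0$ with $\varsigma=1$, since then $a\le1$ and $R\le pf$.

**The case 2b):** $\kappa<0$ and $\varsigma=-1$. Take $\psi=\varphi$. Since $|f|\le ac\to0$, we have $0\le f+\lambda\le\lambda$ near $M$. As $D_\gamma(z)\le pz$ for $z\ge0$, this gives $\Gamma(\lambda)\ge R-p\lambda\ge\lambda$ for small $\lambda$.

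**The case 2c):** $\kappa>0$. Take $\phi$ from (b) with $\beta=2$, and put $\eta(S)\triangleq\int_{s_0}^S\phi\,ds$. On $[s_0;\infty)$ set $\psi\triangleq\varphi+\chi\eta$, with the following cutoff $\chi$. If $Z$ is bounded, take $s_0$ beyond $Z$ and $\chi\equiv1$. Otherwise take
$$\chi\triangleq\min\Big(1,\frac{2(y-\hat x)}{\gamma_0a}\Big).$$
This $\chi$ vanishes on $Z$, and $|\chi'|\le K/a$ because $y$ is Lipschitz.

The Cauchy–Schwarz inequality gives $\eta\le K\sqrt a$, and Hardy's inequality gives $\eta/a\in\mathcal L^2$. So $\psi'$ is bounded and lies in $\mathcal L^2$. By (a), $\pi\le K\sqrt a$, whence $|f|\ge\mu\sqrt a$ by (4.5). Thus $\lambda\psi\le|f|/2$ on $[s_0;\infty)$ for small $\lambda$.

Let $S$ be large. If $\chi(S)=1$, then $\psi\ge\eta\ge\pi$. If $\chi(S)<1$, then $|f|/a\ge\gamma_0/2$, so $\pi\le K\le K\psi$ with $K$ independent of $s_0$. Now (4.6) proves the claim.

**The case 3: $c=\infty$.**

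The slope $\gamma$ is unbounded, so $Z$ accumulates at $M$ and $p(M-)=0$. Where $y$ is convex, a chord joining two contact points cannot pass below $y$. Hence $\hat x=y$ on some interval $[s_0;M)$. If $\theta\ge1$, the payoff of $\hat x$ equals $-\infty$ there, and $\hat x-\lambda\varphi$ overtakes it.

Let $\theta<1$. Suppose that $\psi$ vanishes on $[0;s_0]$ and
$$0\le\psi'\le K\gamma,\qquad\int_{s_0}^Mp\,\psi'ds<\infty,\qquad\liminf_{s\to M}a^\theta h(\psi)>0. \tag{4.7}$$
For small $\lambda$, the arc $\hat x-\lambda\psi$ gains at least $\lambda^{1-\theta}a^\theta h(\psi)-2^\theta\lambda\int p\,\psi'ds$ over $\hat x$, and so overtakes it. If $\kappa\ge0$, then $\psi=\varphi$ satisfies (4.7).

Let $\kappa<0$, and put $\psi\triangleq a^{-\nu}-a^{-\nu}(s_0)$ on $[s_0;M)$. On this interval $R=\nu a\gamma^{1-\theta}$ and $ds=a\,dt$, so
$$p\,\psi'\,ds\asymp R^{-\nu}dt,\qquad\psi'/\gamma\asymp R^{-1-\nu},\qquad a^\theta h(\psi)\to h(1).$$
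Since $e^{|\kappa|t}R$ is non-decreasing, $\int^\infty R^{-\nu}dt$ and $\sum R_n^{-\nu}$ converge or diverge together. If they converge, then $R\to\infty$ and (4.7) holds, so $\hat x$ is not optimal.

Conversely, let $\hat x+\xi$ overtake $\hat x$. By (4.2), $a^\theta h(|\xi|)>\varepsilon+E$ on some interval $(s_1;M)$ with $s_1\ge s_0$. That is, $|\xi|\ge\mu a^{-\nu}(\varepsilon+E)^{1+\nu}$ there. Since $dE\ge|\xi|\,d(-p)$ and $E$ is right-continuous,
$$\mu\int_{(s_1;M)}a^{-\nu}\,d(-p)\le\int_{(s_1;M)}\frac{dE}{(\varepsilon+E)^{1+\nu}}\le\frac{1}{\nu\varepsilon^\nu}.$$
By Fubini's theorem, $\int p\,\psi'ds=\int\psi\,d(-p)<\infty$. Hence $\sum R_n^{-\nu}$ converges. $\square$

We first return to the borrowing limit of [9].

**Corollary 2.** *Let $\theta>0$ and $y=At+B$, where $A\ge0$ and $B>0$. An optimal process exists exactly in the following cases:*

- *$(1-\theta)r<\varrho$, and $A=0$ or $\theta<1$;*
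- *$(1-\theta)r=\varrho$ and $B=2A$;*
- *$(1-\theta)r>\varrho$, $A=0$, and $\theta<1$;*
- *$(1-\theta)r>\varrho$, $A>0$, and $\theta\le1/2$.*

*Proof.* If $\kappa>0$, then $\bar c=0$. For $\theta<1$, the series $\sum(An+B)^{-\nu}$ diverges iff $A=0$ or $\theta\le1/2$.

If $\kappa=0$, then $\bar c=A$. For $0<c<A$ we have $f\to\infty$, and for $c=A>0$ we have $f=\max(B-2A,-A)$. So $\liminf R_n=0$ iff $c=A=B/2$.

Let $\kappa<0$. If $A=0$, then $\bar x=Bs/M$. Along this arc $(y-\bar x)/a$ is a positive constant, so $R\to0$. If $A>0$, then $y$ is convex in $s$ and $\bar x$ is unbounded, so $\bar c=\infty$. For $0<c<\infty$ we have $R\to\infty$, while for $c=\infty$ and $\theta<1$ we have $R\asymp a^\theta\to0$. $\square$

**Remark 3.** For $\kappa>0$, $A>0$, and $1/2<\theta<1$, the idle arc listed in [9, Theorem 2] is overtaken by the control $u=\lambda(At+B)^{-\nu}$ with small $\lambda$. This does not contradict that theorem, which states necessary conditions.

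For a patient consumer, existence can be decided for every limit $y$ with $\liminf y/s<\infty$, with no further regularity.

**Corollary 3.** *Let $\kappa>0$ and $\ell\triangleq\liminf_{s\to\infty} y/s<\infty$.*

1. *If $\ell=0$, only the idle arc can be optimal.*
2. *If $0<\ell<\limsup y/s$, there is a continuum of optimal arcs.*
3. *If $y/s\to\ell>0$, only $x_{\ell/(1+\kappa)}$ can be optimal. It is optimal iff $\sum_ne^{\kappa n}/\min_{I_n}(y-\ell s)^2$ diverges.*

*Proof.* Here $\bar c=\ell$, which gives the first item. For $0<c\le\ell$,
$$f/s=y/s-(1+\kappa)c+o(1).$$

In the second item, take any $c<\ell$ with $\ell<(1+\kappa)c<\limsup y/s$. Then $f$ is eventually continuous and changes sign at arbitrarily large times. So $R_n=0$ infinitely often, and $x_c$ is optimal.

In the third item, $y$ grows exponentially in $t$, which excludes $c=0$. If $c>0$ and $(1+\kappa)c\ne\ell$, then $|f|\ge\mu a$ for large $s$, and $x_c$ is overtaken by case 2a). For $c=\ell/(1+\kappa)$ we eventually have $f=y-\ell s+\text{const}$ and $R\asymp f^2/a$. The constant does not affect the test, since convergence with any constant forces $|y-\ell s|\to\infty$. $\square$

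For instance, let $y=e^{\kappa t}+e^{bt}$ with $0<b<\kappa$. Along the only candidate, $v/u\to1$ for every $b$, yet an optimal process exists iff $b\le\kappa/2$. Similarly, let $\theta<1$, $\kappa<0$, and $\dot y=t^be^{\nu|\kappa|t}$ with $b\ge0$. By the last case of Theorem 2, it is optimal never to repay iff $b\theta\le1$.

## 5. Conclusion

Under (H1) and (H2), endless postponement is optimal exactly when the series of Theorem 1 diverges for every $\delta$. For the consumer's problem this gives explicit tests. They show that a growing borrowing limit can destroy the optimal plan of a patient consumer, while a fluctuating one can create a continuum of such plans. We have not treated vector-valued wealth or linear utility. The largest candidate $x_{\bar c}$ is also left undecided in general when $y$ lacks the regularity assumed in Theorem 2.
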